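# A SHORT PROOF OF STRONG CONVERGENCE FOR A HALPERN-TYPE PROXIMAL SPLIT FEASIBILITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witthayarat, Cho, and Cholamjiak proved that a Halpern-type algorithm with self-adaptive stepsizes converges strongly for every consistent proximal split feasibility problem in Hilbert spaces, provided that its parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\liminf\rho_n(4-\rho_n)>0$. We give a short, self-contained proof based on a convex penalty function. It extracts no subsequence of the iterates and needs neither their boundedness nor the demiclosedness principle. The same proof works whenever $\sum\alpha_n=\infty$ and $\alpha_n/(\rho_n(4-\rho_n))\to0$.

*2010 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 90C25.

*Keywords.* proximal split feasibility problem, Halpern-type algorithm, strong convergence, penalty function.

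## 1. Introduction and preliminaries

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex, and lower semicontinuous. The *proximal split feasibility problem* asks for a point of the closed convex set

$$\Omega=\{x\in \arg\min f : Ax\in\arg\min g\}. \tag{1.1}$$

When $\Omega\ne\emptyset$, we write $P_\Omega u$ for the point of $\Omega$ nearest to $u\in H_1$.

If $f$ and $g$ are the indicator functions of nonempty closed convex sets $C$ and $Q$, then $\Omega=C\cap A^{-1}(Q)$. This is the *split feasibility problem* of Censor and Elfving [5]. Byrne's CQ algorithm [4] for it is

$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big), \tag{1.2}$$

with stepsizes restricted in terms of $\|A\|$. López et al. [10] replaced these by stepsizes computed from the current iterate, and Moudafi and Thakur [11] gave a weakly convergent method of that kind for (1.1). There the projections are replaced by *proximity operators*,

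$$\operatorname{prox}_{\lambda\varphi}v=\arg\min_y\Big\{\varphi(y)+\frac1{2\lambda}\|y-v\|^2\Big\},\qquad\lambda>0.$$

For a proper, convex, lower semicontinuous $\varphi$, the point $y=\operatorname{prox}_{\lambda\varphi}v$ satisfies (see [3])

$$\lambda\varphi(y)\le\lambda\varphi(w)+\langle v-y,y-w\rangle\quad\text{for all }w. \tag{1.3}$$

Witthayarat, Cho, and Cholamjiak [14] combined the stepsize of [10] with Halpern's anchoring [7] and obtained strong convergence to $P_\Omega u$ when $\Omega\neq\emptyset$ and conditions (C1)–(C3) below hold. They first bound the iterates. They then show that several residuals vanish along suitable subsequences, identify the weak cluster points, and conclude with a lemma on real sequences due to He and Yang [8].

Halpern's method has also been treated for general strongly quasinonexpansive sequences of mappings, by Aoyama, Kimura, and Kohsaka [1] and by Khatibzadeh and Mohebbi [9]. The short proof in [9] again passes through boundedness, subsequences, and demiclosedness, and it relies on a lemma of Saejung and Yotkaew [13]. In finite dimensions, Barros et al. [2] assume a decrease measured by the constraint violation and use another subsequence lemma.

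Our purpose is to prove the theorem of [14] without this analysis of subsequences. We show that each step, before anchoring, decreases the squared distance to a solution by a multiple of one fixed convex penalty function. The theorem then follows by expanding a square. Earlier ideas that enter the argument are credited in Remark 2.4.

Assume from now on that $\Omega\neq\emptyset$, and fix $\lambda>0$. Put

$$F=\lambda(f-\min f),\qquad G=\lambda(g-\min g).$$

These functions are nonnegative, and $\Omega=\{x:F(x)=G(Ax)=0\}$. The penalty function on $H_1\times H_2$ is

$$\Phi(y,p)=F(y)+G(p)+\|Ay-p\|^2. \tag{1.4}$$

We shall use the identity

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2 \tag{1.5}$$

and one lemma, which does not involve the algorithm.

**Lemma 1.1.** *Let $u\in H_1$ and $d=\operatorname{dist}(u,\Omega)$. For every $\varepsilon>0$, there exists $K>0$ such that*

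$$\|y-u\|^2+K\Phi(y,p)\ge d^2-\varepsilon\quad\text{for all }(y,p)\in H_1\times H_2. \tag{1.6}$$

*Proof.* Otherwise, for each integer $k\ge1$ there is a pair with $\|y_k-u\|^2+k\Phi(y_k,p_k)<d^2-\varepsilon$. Then $\{y_k\}$ is bounded, and $F(y_k)$, $G(p_k)$, and $\|Ay_k-p_k\|$ tend to $0$. Along a subsequence, $y_k\rightharpoonup w$, and hence $p_k\rightharpoonup Aw$. Lower semicontinuous convex functions are weakly lower semicontinuous, so $F(w)=G(Aw)=0$ and $\|w-u\|^2\le d^2-\varepsilon$. Thus $w\in\Omega$ is at distance less than $d$ from $u$, which is impossible. □

## 2. Main results

Following [14, (2.1) and (2.3)], we write

$$h(x)=\frac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2,\qquad \nabla h(x)=A^*(I-\operatorname{prox}_{\lambda g})Ax.$$

The second formula is taken as the definition of the symbol $\nabla h$. For general $g$ it need not be the gradient of $h$, and we never differentiate $h$.

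**Algorithm I** ([14]).

*Step 1.* Fix $u,x_0\in H_1$, $\{\alpha_n\}\subset(0,1)$, and $\{\rho_n\}\subset(0,4)$.

*Step 2.* For $n\geq0$, compute

$$v_n=x_n-\rho_n\frac{h(x_n)}{\|\nabla h(x_n)\|^2}\nabla h(x_n),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname{prox}_{\lambda f}v_n. \tag{2.1}$$

In [14] the algorithm is stated for $\nabla h(x_n)\ne0$. We also allow $\nabla h(x_n)=0$ at any step, and then take $v_n=x_n$.

**Theorem 2.1.** *Let $\Omega\ne\emptyset$, and suppose that*

(C1) $\lim_{n\to\infty}\alpha_n=0$,

(C2) $\sum_{n=0}^\infty\alpha_n=\infty$,

(C3) $\liminf_{n\to\infty}\rho_n(4-\rho_n)>0$.

*Then the sequence $\{x_n\}$ of Algorithm I converges strongly to $z=P_\Omega u$. The conclusion remains true if* (C3) *is replaced by*

(C3′) $\lim_{n\to\infty}\dfrac{\alpha_n}{\rho_n(4-\rho_n)}=0$.

*Proof.* Since (C1) and (C3) imply (C3′), we assume (C1), (C2), and (C3′). Put

$$y_n=\operatorname{prox}_{\lambda f}v_n,\qquad p_n=\operatorname{prox}_{\lambda g}Ax_n,\qquad L=\max\{1,\|A\|\}.$$

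We first show that

$$\|y_n-z\|^2\le\|x_n-z\|^2-\frac{\rho_n(4-\rho_n)}{40L^2}\,\Phi(y_n,p_n). \tag{2.2}$$

Drop the index $n$, and let $r=Ax-p$, so that $\nabla h(x)=A^*r$. Applying (1.3) to $g$ and to $f$ gives

$$\langle A^*r,x-z\rangle=\|r\|^2+\langle r,p-Az\rangle\ge\|r\|^2+G(p),\qquad \langle v-y,y-z\rangle\ge F(y). \tag{2.3}$$

Set $q=\|r\|^2/(2\|A^*r\|)$ and $\tau=\rho\|r\|^2/(2\|A^*r\|^2)$. (If $A^*r=0$, then $r=0$ by (2.3), and we set $q=0$ and $\tau=\rho/(2L^2)$.) Then $v=x-\tau A^*r$, and since $\|A^*r\|\le L\|r\|$,

$$\|v-x\|=\rho q,\qquad \tau\|r\|^2=2\rho q^2,\qquad \|r\|\le2Lq,\qquad 2\tau\ge\rho/L^2. \tag{2.4}$$

Expanding squares and using (2.3) and (2.4), we get

$$\begin{aligned}\|v-z\|^2&\le\|x-z\|^2-\rho(4-\rho)q^2-2\tau G(p),\\ \|y-z\|^2&\le\|v-z\|^2-\|y-v\|^2-2F(y).\end{aligned} \tag{2.5}$$

Also $Ay-p=A(y-v)+A(v-x)+r$, so (2.4) and the Cauchy–Schwarz inequality give

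$$\|Ay-p\|^2\le L^2\big(\|y-v\|+6q\big)^2\le10L^2\big(\|y-v\|^2+4q^2\big). \tag{2.6}$$

Let $\kappa=\rho(4-\rho)/4$. Then $\kappa\le1$ and $\kappa/L^2\le\rho/L^2\le2\tau$. Adding the inequalities (2.5) and applying (2.6), we obtain

$$\|x-z\|^2-\|y-z\|^2\ge\kappa\big(\|y-v\|^2+4q^2\big)+\frac{\kappa}{L^2}\big(F(y)+G(p)\big)\ge\frac{\kappa}{10L^2}\Phi(y,p),$$

which is (2.2).

Now let $s_n=\|x_n-z\|^2$ and $d=\|u-z\|$. Fix $\varepsilon>0$, and take $K$ from Lemma 1.1. By (C1) and (C3′), there is $N$ such that $\alpha_nd^2\le\varepsilon$ and $40L^2K\alpha_n\le\rho_n(4-\rho_n)$ for all $n\ge N$. For these $n$, we apply (1.5), (2.2), and (1.6) in turn:

$$\begin{aligned}
s_{n+1}&=\alpha_nd^2+(1-\alpha_n)\big(\|y_n-z\|^2-\alpha_n\|y_n-u\|^2\big)\\
&\le\alpha_nd^2+(1-\alpha_n)\Big(s_n-\alpha_n\big[\|y_n-u\|^2+K\Phi(y_n,p_n)\big]\Big)\\
&\le\alpha_nd^2+(1-\alpha_n)\big(s_n-\alpha_n(d^2-\varepsilon)\big)\\
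&\le(1-\alpha_n)s_n+2\varepsilon\alpha_n.
\end{aligned} \tag{2.7}$$

In other words, $s_{n+1}-2\varepsilon\le(1-\alpha_n)(s_n-2\varepsilon)$, and therefore

$$s_n\le2\varepsilon+s_N\prod_{k=N}^{n-1}(1-\alpha_k)\qquad(n\ge N). \tag{2.8}$$

The product tends to $0$ by (C2). Since $\varepsilon$ is arbitrary, $s_n\to0$. □

For the indicator functions of nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the proximity operators are $P_C$ and $P_Q$. The method then takes the following form.

**Algorithm II** ([14]).

*Step 1.* Fix $u,x_0\in H_1$, $\{\alpha_n\}\subset(0,1)$, and $\{\rho_n\}\subset(0,4)$.

*Step 2.* For $n\ge0$, put $r_n=(I-P_Q)Ax_n$ and compute

$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C\Big(x_n-\frac{\rho_n\|r_n\|^2}{2\|A^*r_n\|^2}A^*r_n\Big), \tag{2.9}$$

omitting the subtracted term when $A^*r_n=0$.

**Corollary 2.2.** *Let $\Theta=C\cap A^{-1}(Q)$ be nonempty. If* (C1)*,* (C2)*, and either* (C3) *or* (C3′) *hold, then the sequence $\{x_n\}$ of Algorithm II converges strongly to $P_\Theta u$.*

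*Remark 2.3.* Neither $K$ nor $N$ depends on $x_0$. Moreover, (1.5) and (2.2) give $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nd^2$ for every $n$, so $s_N\le\max\{s_0,d^2\}$. Hence, by (2.8), the convergence in Theorem 2.1 is uniform for $x_0$ in any bounded set.

*Remark 2.4.* We compare the proof with earlier ones.

(1) Algorithm I and its convergence under (C1)–(C3) are due to [14]. Without the terms $F(y)$ and $G(p)$, the estimates (2.5) are those of [10] and [14]. Lemma 1.1 is an instance of the classical convergence of exterior penalty methods (see [6]).

(2) Expanding a Halpern step as in (1.5) is customary in CAT(0) spaces; see [12] and [9, (2.4)]. Absorbing the one-step decrease into the coefficient of $\alpha_n$ is also a known device; see Yao et al. [16] for related algorithms. The passage from (2.7) to (2.8) is the simplest case of Xu's lemma [15].

(3) The simplification comes from keeping $F(y)$ and $G(p)$ in (2.5). The decrease is then measured by a convex function at the same point $y_n$ that occurs in the term $\|y_n-u\|^2$, and their sum is bounded below on the whole space by (1.6). This removes the preliminary bound on the iterates, the selection of subsequences, the proofs that residuals vanish, the demiclosedness principle, and the variational inequality for $P_\Omega$. No convergence lemma for real sequences is quoted, and weak compactness is used only once, in Lemma 1.1.

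## 3. Numerical examples

The iterates in the following example have closed forms. They show that (C3′) admits parameters excluded by (C3), and that mere boundedness of the quotient in (C3′) is not enough.

**Example 3.1.** Let $H_1=H_2=\mathbb R$, $A=I$, and $f=0$, and let $g$ be the indicator function of $\{0\}$, so that $\Omega=\{0\}$. Take $u=x_0=1$ and $\alpha_n=1/(n+2)$. In terms of $w_n=(n+1)x_n$, Algorithm I reads

$$w_0=1,\qquad w_{n+1}=1+\Big(1-\frac{\rho_n}{2}\Big)w_n.$$

Each of the following formulas for $x_n$ follows by induction.

(a) If $\rho_n=2$, then (C3) holds and $x_n=1/(n+1)$.

(b) If $\rho_n=2\big(1+\sqrt{n+1}-\sqrt{n+2}\big)/\sqrt{n+1}$, then $\rho_n\sim2/\sqrt n$. Thus (C3) fails and (C3′) holds. Here $x_n=1/\sqrt{n+1}$.

(c) If $\rho_n=2/(n+1)$, then the quotient in (C3′) tends to $1/8$. Here $x_n=1/2$ for all $n\ge1$, so $\{x_n\}$ does not converge to the solution.

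TABLE 1. Exact values of $x_n$ in Example 3.1

| $n$ | (a) | (b) | (c) |
|---|---|---|---|
| 3 | 0.25 | 0.5 | 0.5 |
| 15 | 0.0625 | 0.25 | 0.5 |
| 99 | 0.01 | 0.1 | 0.5 |
| 9999 | 0.0001 | 0.01 | 0.5 |
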